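# A Minimax Theory for Wright's Inbreeding Coefficient without Population Labels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inbreeding Coefficient, Principal Component Analysis, Separation Condition, Minimax Estimation, Spurious Differentiation

## Abstract

Wright's $F_{ST}$ is defined from population labels. François and Gain showed that principal component analysis recovers its mean over loci without labels when a separation condition holds. We determine how accurately any method can do so when no separation is assumed. We consider $n$ haploid samples and $L$ unlinked common variants, with $n\le L\le n^3$. The samples come from at most $K$ populations, each contributing at least $\log n$ samples and having a heterozygosity asymptotically no larger than that of the total sample. For $K\to\infty$ with $K=o(n/\log^3 n)$, the smallest worst-case mean error is

$$(1+o(1))\sqrt{\frac{K\log K}{nL}}.$$

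It is attained by maximizing $F_{ST}$ over groupings of the sample and subtracting a constant. The error doubles when $K$ is unknown. The lower bound comes from two random models that no test can distinguish, although their values of $F_{ST}$ and their numbers of populations differ by any prescribed factor. In the same regime, the largest bias-corrected $F_{ST}$ obtainable by splitting a panmictic sample into at most $K$ such groups is $(2+o(1))\sqrt{K\log K/(nL)}$. Finally, a convex spectral relaxation has error $O(K/\sqrt{nL})$. For $K\le\sqrt n$, no polynomial of degree at most $n/(K^2\log n)$ improves on this bound by more than a factor of order $\log^2K$.

## Author's summary

Genetic differentiation is often measured between groups that were themselves inferred from the genotypes. Some of the measured value is then created by the grouping, and some real differentiation is missed. For large haploid samples from many weakly differentiated populations, genotyped at unlinked common variants, we show that one explicit quantity governs both effects. It yields a correction of $F_{ST}$ that is valid after any clustering method, and it gives the limit on what can be learned about $F_{ST}$ without labels.

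## Introduction

Wright's coefficient $F_{ST}$ compares genetic diversity within populations to total diversity [1, 2]. Its computation requires the population of origin of each individual, whereas principal component analysis (PCA) uses the genotypes alone. For two populations, Patterson, Price and Reich located the detection threshold of PCA at $F_{ST}\approx1/\sqrt{nL}$, and McVean related the leading eigenvalue to $F_{ST}$ [3, 4]. François and Gain treated $K$ populations [5]. They showed that the first $K-1$ eigenvalues approximate the mean of $F_{ST}$ over loci, provided that the between-population spectrum separates from a residual spectrum obeying random matrix theory. They also proposed a threshold below which $F_{ST}$ gives no evidence of structure.

Their result suggests that $F_{ST}$ is a property of the unlabelled genotype matrix. It leaves open whether this remains true without separation, whether eigenvalues are the best way to compute it, and how much $F_{ST}$ can be created by choosing labels from the data.

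The closest earlier results concern the detection or recovery of clusters in Gaussian mixtures. In our units, Lesieur et al. predicted a threshold at $2\sqrt{K\log K/(nL)}$ for large $K$ [6]. Banks et al. bounded it within a factor $\sqrt2$, and obtained a sharp constant for a related submatrix problem [7]. Ref. [8] characterized the threshold for fixed $K$ and $L\gg n$. Ref. [9] found its order for growing $K$, with evidence of a computational gap. These results do not determine how well the *amount* of structure can be estimated, since a quantity may be estimable when the clusters are not. Rush et al. compared models with different numbers of communities, for low-degree tests [10]. Ref. [11] obtained the rate $\sqrt{K\log K/n}$ for a different target, the optimal $K$-means cost of a bounded distribution.

Here we find the minimax error of label-free estimation of $F_{ST}$, including its constant, for haploid samples from a growing number of populations under the assumptions below. The main step is to show that two models with very different amounts of structure generate asymptotically the same distribution of data. We do this by exchanging a few populations at a time against an undifferentiated background. The same argument gives the largest spurious $F_{ST}$ and a lower bound for polynomial estimators.

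## Results and Discussion

**Genotypes and groupings.** Throughout, $n\to\infty$, $n\le L\le n^3$ and $\Delta=1/\sqrt{nL}$. The genotypes $x_{i\ell}\in\{0,1\}$ are independent, with means $\pi_{i\ell}$. Set

$$P_\ell=\frac1n\sum_i\pi_{i\ell},\qquad w_\ell=\frac1{P_\ell(1-P_\ell)},\qquad s_\ell=(\pi_{i\ell}-P_\ell)_{i\le n}.$$

For a fixed $\eta\in(0,1/4)$ and a known bounded sequence $\omega=\omega_n\ge1$, we assume that, for all $\ell$ and $i$,

$$\eta\le P_\ell\le1-\eta,\qquad \frac1L\sum_\ell\big[w_\ell\,\pi_{i\ell}(1-\pi_{i\ell})\big]^2\le\omega^2.\tag{A}$$

The first condition implies the second with $\omega=1/(4\eta(1-\eta))$. One can take $\omega\to1$ when differentiation is weak, meaning that $\max_iL^{-1}\sum_\ell s_{i\ell}^2\to0$.

A *grouping* $U$ is a partition of the sample into $k$ groups of sizes $n_a\ge2$. Let $\Pi_U$ be the matrix that averages within groups, and set

$$F(U)=\frac1{nL}\sum_\ell w_\ell\|\Pi_Us_\ell\|^2,\qquad F=\frac1{nL}\sum_\ell w_\ell\|s_\ell\|^2.$$

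The first quantity is the mean of Wright's $F_{ST}$ between the groups, computed from the true frequencies. The second is the total differentiation of the sample.

The observed coefficient $\widehat F(U)$ is the mean over loci of $1-\widehat H_S/\widehat H_T$, where

$$\widehat H_S=\sum_a\frac{n_a}{n}\,\frac{2n_a}{n_a-1}\,\hat p_a(1-\hat p_a),\qquad \widehat H_T=\frac{2n}{n-1}\widehat P(1-\widehat P).$$

Here $\hat p_a$ and $\widehat P$ are sample frequencies, and monomorphic loci contribute zero. This is the statistic $\mathbb E[F_{ST}]$ of Ref. [5] with small-sample corrections. For equal groups and polymorphic loci, $1-\widehat F(U)=(1-\mathbb E[F_{ST}])(n-1)/(n-k)$.

A *discrete model* comes with a grouping $U^*$ whose groups, the populations, consist of individuals with identical frequencies. Then $F(U^*)=F$. As in Ref. [5], the aim is to recover the labelled value $\widehat F(U^*)$ from the genotypes alone.

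**A variational formula for $F_{ST}$.** For a grouping with $k$ groups, and for an integer $K$, define

$$\kappa(U)=\sum_a\frac{n_a}{n_a-1},\qquad \tau(U)=2\Delta\sqrt{\kappa(U)\log k},\qquad \tau_K=2\Delta\sqrt{K\log K}.$$

Fix $\varepsilon\in(0,1)$ and set

$$F^{\max}=\max_U\big\{\widehat F(U)-(1+\varepsilon)\,\omega\,\tau(U)\big\}.$$

This statistic uses neither the labels nor the number of populations.

**Theorem 1.** *Under (A), there is a random variable $R\ge0$ with $\mathbb ER\le C_{\varepsilon,\eta}\Delta$ such that the following statements hold.*

*(a) Simultaneously for all groupings,*

$$\widehat F(U)-(1+\varepsilon)\,\omega\,\tau(U)\le F(U)+\varepsilon F+R.$$

*(b) In every discrete model,*

$$-(1+\varepsilon)\,\omega\,\tau(U^*)\le F^{\max}-\widehat F(U^*)\le R.$$

No separation condition is needed. Part (a) also covers admixed and continuous populations satisfying (A). Because it is simultaneous, it applies to groups found by any algorithm or by inspection of a PC plot.

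**The limit of label-free estimation.** Let $\mathcal U_K$ be the set of groupings with at most $K$ groups, each of size at least $\log n$. Let $\mathcal M_K$ be the set of discrete models satisfying (A) with $U^*\in\mathcal U_K$. Exact constants are obtained in the regime

$$K\to\infty,\qquad K=o(n/\log^3n),\qquad 1+n^{-1/4}\le\omega\to1.\tag{B}$$

Our main result is the following.

**Theorem 2.** *Assume (B). Fix $\varepsilon\in(0,1)$ and any baseline frequencies $p_\ell\in[2\eta,1-2\eta]$. There are two prior distributions on models, both with $\max_{i,\ell}|\pi_{i\ell}-p_\ell|\to0$, such that for large $n$:*

1. *under the first, the model belongs to $\mathcal M_K$ and $(1-\varepsilon)\tau_K\le F\le\tau_K$;*
2. *under the second, the model belongs to $\mathcal M_{\lfloor\varepsilon K\rfloor}$ and $F\le\varepsilon\tau_K$.*

*The total variation distance between the two resulting laws of the genotype matrix tends to zero.*

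Thus many differentiated populations can be indistinguishable from far fewer populations with far less differentiation. Together with Theorem 1, this determines the best possible accuracy.

**Corollary.** *Assume (B), and let $G$ range over all functions of the genotype matrix. Then*

$$\inf_G\ \sup_{\mathcal M_K}\ \mathbb E\big|G-\widehat F(U^*)\big|=(1+o(1))\sqrt{\frac{K\log K}{nL}}.\tag{1}$$

*This value is attained by $\max_{U\in\mathcal U_K}\widehat F(U)-\tau_K/2$.*

*Without knowledge of $K$, the statistic $F^{\max}$ has worst-case mean error at most $(1+\varepsilon+o(1))\tau_K$. Conversely, suppose that for a constant $c$ and all large $n$, one estimator has mean error at most $c\tau_k$ on $\mathcal M_k$ for every $\sqrt K\le k\le K$. Then $c\ge1$.*

**Single population models.** The threshold $(1/\sqrt L+1/\sqrt{n-1})^2$ proposed in Ref. [5] does not involve the number of groups. When labels are chosen from the data, the threshold must grow with that number, even after the small-sample correction.

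**Theorem 3.** *Suppose that $\pi_{i\ell}=p_\ell\in[2\eta,1-2\eta]$ for all $i$, that $K\to\infty$ and that $K=o(n/\log^3n)$. Then*

$$\max_{U\in\mathcal U_K}\widehat F(U)\big/\tau_K\longrightarrow1\quad\text{in probability.}$$

To first order, the amount of $F_{ST}$ that can be created from noise therefore equals the amount that can remain hidden.

**Spectral and polynomial estimators.** The sum of PCA eigenvalues does not attain (1). Take a panmictic sample with frequencies $1/2$, given $K$ equal groups in advance, with $n\ll L\ll n^3$ and $1\ll K\ll n$. By the semicircle law [12], the $K$ largest eigenvalues of the Gram matrix of the signs $2x_{i\ell}-1$ are at least $L+(2-o_P(1))\sqrt{nL}$. Centering removes at most one of them, and scaling can only increase the others. The approximation of Ref. [5] then exceeds the labelled value, $(K-1)/(n-1)+O_P(\Delta)$, by at least $(2-o_P(1))K\Delta$. This is larger than (1) by a factor of order $\sqrt{K/\log K}$.

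Maximizing over groupings is, however, a combinatorial problem. Let $F^{\rm sp}_K$ be its convex spectral relaxation, defined in Methods and computable by semidefinite programming.

**Theorem 4.** *(a) In every discrete model with at most $K$ populations satisfying (A),*

$$\mathbb E\big|F_K^{\rm sp}-\widehat F(U^*)\big|\le C_\eta K\Delta.$$

*(b) Assume (B) and $K\le\sqrt n$. There is $c>0$ such that, for large $n$, every polynomial $G$ in the genotypes of degree at most $n/(K^2\log n)$ satisfies*

$$\sup_{\mathcal M_K}\Big(\mathbb E\big|G-\widehat F(U^*)\big|^2\Big)^{1/2}\ge\frac{cK\Delta}{\log^2K}.$$

Bounds for polynomials are commonly taken as evidence of computational hardness [9, 10]. They do not prove it for all efficient algorithms.

**Conclusions.** In the regime studied here, unlabelled genotypes determine $F_{ST}$ up to an interval of width $\tau_K$, and no method does better in the worst case. The separation condition can be dispensed with, although Theorem 4 suggests that the optimal accuracy is costly to reach.

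The constants are asymptotic in $K$, and linked loci and rare variants are not covered. The lower bounds concern data with one allele per individual and locus, such as the pseudo-haploid and inbred samples analyzed in Ref. [5]. In diploids at Hardy–Weinberg equilibrium within populations, the pairing of gene copies supplies additional information about $F_{ST}$.

## Methods

**Conventions and tools.** Constants $C,c>0$ may depend on fixed parameters, but not on $n,L,K$ or the model. A quantity is *negligible* if it is smaller than every power of $1/n$. We use the Hoeffding and Bernstein inequalities, sub-Gaussian and sub-exponential norms, and sphere nets as in Ref. [13]. We also use two further results.

- *Hypercontractivity* [14]. A polynomial of degree $m$ in independent uniform signs satisfies $\|\cdot\|_t\le(t-1)^{m/2}\|\cdot\|_2$ for $t\ge2$. For independent binary variables with probabilities bounded away from 0 and 1, it satisfies $\|\cdot\|_3\le C^m\|\cdot\|_2$.
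- *Convex Poincaré inequality* [15]. A convex $1$-Lipschitz function of independent variables with values in $[-C,C]$ has variance at most $4C^2$.

**$F_{ST}$ as a quadratic form.** Let $A_U$ have entries $1/(n_a-1)$ for distinct individuals in the same group $a$, and zero elsewhere. Let $B$ be this matrix for the grouping with one group. At a locus with genotype vector $x$, we have $\widehat H_S=2x^T(I-A_U)x/n$ and $\widehat H_T=2x^T(I-B)x/n$. Hence $\widehat F(U)$ is the value at $A=A_U$ of

$$\widehat F(A)=\frac1{nL}\sum_\ell\frac{2}{\widehat H_{T,\ell}}\,x_\ell^T(A-B)x_\ell.$$

The matrix $A_U$ has $k$ eigenvalues equal to 1, and its other eigenvalues lie in $[-1,0]$ and sum to $-k$. Also $A_U\preceq\Pi_U$. We define $F^{\rm sp}_K$ as the maximum of $\widehat F(A)$ over symmetric matrices with zero diagonal, $A\mathbf 1=\mathbf 1$, operator norm at most 1 and nuclear norm at most $2K$.

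**Random population models.** Let $Q$ be the panmictic law with frequencies $p_\ell$, and set $y_{i\ell}=(x_{i\ell}-p_\ell)/\sqrt{p_\ell(1-p_\ell)}$. The model

$$\pi_{i\ell}=p_\ell+\sqrt{p_\ell(1-p_\ell)}\,\mu_{i\ell}$$

has density $\prod_{i,\ell}(1+\mu_{i\ell}y_{i\ell})$ with respect to $Q$, and under it $\mathbb Ey_{i\ell}=\mu_{i\ell}$.

Let $q\ge2$ be a power of two. A *unit* of order $q$ and strength $f$ is a set of $M$ individuals with independent uniform labels $\sigma_i$ in the group $\{\pm1\}^{\log_2q}$. Independently at each locus, we draw a uniform sign and a uniform character $\chi$ among the $r=q-1$ nontrivial characters of this group. We then set

$$\mu_{i\ell}=\pm\sqrt f\,\chi(\sigma_i).$$

A unit thus consists of $q$ populations. It is *balanced* if each label count is within $M^{2/3}$ of $M/q$. Our priors place $J$ independent units on uniformly random disjoint sets. The remaining individuals form one background population with $\mu=0$.

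The proof of Theorem 2 replaces units of large order by units of order two, one at a time, in the manner of Lindeberg's method [16]. The background hides the position of the unit being replaced, and the strengths are chosen so that the leading terms of the two densities agree. The remainder is bounded by a truncated second moment, an idea used for detection problems in Ref. [7]. The moment matching in Theorem 4(b) follows Ref. [17]. Complete proofs are in *Supplementary Information*.

## Supplementary Information

### S1. Proof of Theorem 1

The range of $L$ gives $1/L\le\Delta$ and $1/n^2\le\Delta$. We may assume that $\omega\le1/(4\eta(1-\eta))$. We omit the locus index where possible, and write $e=x-\pi$ and $v_i=\pi_i(1-\pi_i)$.

**Sample weights.** Let $W$ be $2/\widehat H_T$ computed after clipping $\widehat P$ to $[P-n^{-1/3},P+n^{-1/3}]$. Let $\Omega$ be the event that no locus is clipped. Its complement has probability at most $2L\exp(-2n^{1/3})$, which is negligible. We have

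$$|W-w|\le Cn^{-1/3},\qquad|\mathbb EWe_i|\le C/n,\qquad|\mathbb EWe_ie_j|\le C/n^2\quad(i\ne j).\tag{2}$$

Indeed, the two expectations equal $v_i$ and $v_iv_j$ times the mean first and second differences of $W$ as a function of the allele count. First differences are $O(1/n)$. Second differences are $O(1/n^2)$ except at the clipping points, which are reached with negligible probability.

**Decomposition.** Let $A$ be symmetric with zero diagonal, $A\mathbf 1=\mathbf 1$ and $\|A\|\le1$. Set $g=(I-A)s$ and $d=s^Tg$, so that $\|g\|^2\le2d$. We have $(A-B)\mathbf 1=0$ and $Bs=-s/(n-1)$. Expanding $x=P\mathbf 1+s+e$ therefore gives, on $\Omega$,

$$\widehat F(A)=\widetilde F+\frac1{nL}\sum_\ell W\,(e^TAe-2g^Te-d),\tag{3}$$

where

$$\widetilde F=\frac1{nL}\sum_\ell W\Big[\frac n{n-1}\big(\|s\|^2+2s^Te\big)-e^TBe\Big]$$

does not depend on $A$.

By (2) and independence of loci, the terms of $\widetilde F$ behave as follows.

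- The term in $\|s\|^2$ equals $F(1+O(n^{-1/3}))$.
- The term in $s^Te$ has mean $O(\sqrt F/n)$ and variance $O(\Delta^2)$.
- For any fixed $U$, including the one-group case, $(nL)^{-1}\sum_\ell We^TA_Ue$ has mean $O(n^{-2})$ and variance $O(k/(n^2L))=O(\Delta^2)$.

In a discrete model, $g=0$ and $d=0$ for $A=A_{U^*}$. Consequently there is $R_0\ge0$ with $\|R_0\|_2\le C\Delta$ such that

$$|\widetilde F-F|\le C\big(n^{-1/3}F+\sqrt{F\Delta}\big)+R_0,\qquad|\widehat F(U^*)-\widetilde F|\le R_0.\tag{4}$$

The second inequality concerns discrete models. The complement of $\Omega$ is absorbed in $R_0$, because $\widehat F(A)$ and $\widetilde F$ are bounded.

**A bound for all groupings.** Take $A=A_U$ with $k$ groups. Since $w\ge4$, we have $W\ge(1-\varepsilon)w+\varepsilon$ for large $n$. The summand in (3) is thus at most $Y_1+Y_2+Y_3-(1-\varepsilon)wd$, where

$$Y_1=w\,e^TAe,\qquad Y_2=(W-w)\,e^TAe,\qquad Y_3=-2Wg^Te-\varepsilon d.$$

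Set $t=n(1+\log k)$. Each of the bounds (5)–(7) below fails with probability at most $2e^{-t}$.

The sum $\sum_\ell Y_1$ consists of $kL$ independent centered terms of the form

$$\frac{w}{n_a-1}\Big[\Big(\sum_{i\in a}e_i\Big)^2-\sum_{i\in a}e_i^2\Big].$$

Each has bounded sub-exponential norm and variance $2w^2\sum_{i\ne j\in a}v_iv_j/(n_a-1)^2$. By (A) and the Cauchy–Schwarz inequality, the variances sum to at most $2\omega^2\kappa L$. For $0\le\beta\le\beta_0(\varepsilon,\eta)$, the log moment generating function at $\beta$ is therefore at most

$$\beta^2\omega^2\kappa L+C\beta^3kL\le(1+\varepsilon)\beta^2\omega^2\kappa L.$$

Chernoff's bound gives

$$\sum_\ell Y_1\le2\omega\sqrt{(1+\varepsilon)\kappa Lt}+Ct.\tag{5}$$

By (2), $Y_2$ has mean $O(1/n)$ and sub-exponential norm at most $Cn^{-1/3}\sqrt k$. Bernstein's inequality and $t\le L(1+\log n)$ give

$$\Big|\sum_\ell Y_2\Big|\le CL/n+Cn^{-1/4}\sqrt{kLt}.\tag{6}$$

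The variable $Wg^Te$ has mean $O(\|g\|/\sqrt n)$ and sub-Gaussian norm at most $C\|g\|$. Using $\|g\|^2\le2d$, we obtain for a small constant $\beta$

$$\log\mathbb Ee^{\beta Y_3}\le C\beta\sqrt{d/n}+C\beta^2d-\beta\varepsilon d\le C/n.$$

Hence

$$\sum_\ell Y_3\le CL/n+Ct.\tag{7}$$

There are at most $k^n$ groupings with $k$ groups. All these bounds therefore hold simultaneously, except with probability at most $6ne^{-n}$.

After division by $nL$, their sum is at most $(1+\varepsilon)\omega\tau(U)+C\Delta$. For $k$ above a constant, the lower-order terms fit in the gap between $\sqrt{1+\varepsilon}$ and $1+\varepsilon$. For bounded $k$, every term is $O(\Delta)$.

Finally, $A_U\preceq\Pi_U$ gives $(nL)^{-1}\sum_\ell wd\ge F-F(U)\ge0$. Outside a negligible event, every $U$ thus satisfies

$$\widehat F(U)-(1+\varepsilon)\omega\tau(U)\le\widetilde F-(1-\varepsilon)\big(F-F(U)\big)+C\Delta.\tag{8}$$

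Part (a) follows from (8) with $\varepsilon/2$ in place of $\varepsilon$, since (4) gives $\widetilde F\le(1+\varepsilon/2)F+C\Delta+R_0$. The upper bound in (b) follows from (8) and the second inequality of (4). The lower bound follows by taking $U=U^*$ in the maximum. On the exceptional event we take $R=2$, which suffices because $|\widehat F(U)|\le1$. ∎

### S2. One hidden unit

Assume (B). Fix $\delta\in(0,1/4)$ and a power of two $q_0\ge4$, and set

$$J=\lfloor(K-1)/q_0\rfloor,\qquad M=\lfloor(1-\delta)n/J\rfloor.$$

A unit of order $q\in\{2,q_0\}$, with $r=q-1$, receives the strength $f=f_q$ given by

$$f_q^2=\frac{4(1-\delta)\,r\log K}{LM}.\tag{9}$$

Since $M\gg\log^3n$, Hoeffding's inequality shows that a unit is unbalanced with negligible probability.

Place one unit uniformly among $N$ individuals, where $\delta n\le N\le n$, and give the others $\mu=0$. Let $\mathcal L_q$ be the density of their genotypes with respect to $Q$.

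**Lemma.** *There are a function $\Phi$, not depending on $q$, and functions $0\le\widetilde{\mathcal L}_q\le\mathcal L_q$ such that $\mathbb E_Q(\mathcal L_q-\widetilde{\mathcal L}_q)$ is negligible and*

$$\|\widetilde{\mathcal L}_q-1-\Phi\|_{L^2(Q)}=o(1/K),\qquad\|\Phi\|_{L^2(Q)}=O(\log K/K).$$

*These estimates are uniform in $N$.*

*Proof.* Set $\lambda=Lf^2$ and $b=M^2/N$. The assumptions give

$$fM\to0,\qquad\lambda b=O(\log K/K),\qquad\lambda\log^2K\to0.\tag{10}$$

*Step 1: the common term.* The multilinear monomials in $y$ are orthonormal under $Q$. For $i\ne j$ and $\ell\ne\ell'$, the coefficient of $y_{i\ell}y_{j\ell}y_{i\ell'}y_{j\ell'}$ in $\mathcal L_q$ is $\mathbb E\mu_{i\ell}\mu_{j\ell}\mu_{i\ell'}\mu_{j\ell'}$. Averaging over labels gives zero unless both individuals lie in the unit and both loci use the same character. The projection of $\mathcal L_q$ on these monomials is therefore

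$$\Phi=\frac{f^2}{r}\,\frac{M(M-1)}{N(N-1)}\sum_{i<j}\sum_{\ell<\ell'}y_{i\ell}y_{j\ell}y_{i\ell'}y_{j\ell'}.$$

By (9), it does not depend on $q$. Also $\|\Phi\|_2\le\lambda b$, and $\|\Phi\|_\infty$ is bounded by a power of $n$.

*Step 2: truncation.* Let $\sigma$ denote the support $T$ of the unit together with its labels. For $H\subseteq T$, let $\mathcal L_{\sigma,H}$ be the density of the rows in $H$ given $\sigma$. It is a product over loci of factors $1+u$, where

$$u=\frac1r\sum_\chi\ \sum_{\substack{\emptyset\ne V\subseteq H\\|V|\text{ even}}}f^{|V|/2}\chi_\sigma(V)\prod_{i\in V}y_i,\qquad\chi_\sigma(V)=\prod_{i\in V}\chi(\sigma_i).\tag{11}$$

Set $\alpha=1/(16r)$. Let $\mathcal E_\sigma$ be the event that $\sigma$ is balanced and that

$$\mathcal L_{\sigma,H}\le K^{(1-\delta/2)|H|}\quad\text{for all }H\subseteq T\text{ with }|H|>\alpha M.$$

Define $\widetilde{\mathcal L}_q=\mathbb E_\sigma[\mathcal L_{\sigma,T}\mathbf 1_{\mathcal E_\sigma}]$.

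Fix a balanced $\sigma$ and such a set $H$. The average of $\chi(\sigma_i)\chi(\sigma_j)$ over $\chi$ is $1$ for equal labels and $-1/r$ otherwise. For each $i$, its squares sum over $j\in T$ to $(1+o(1))M/r$. Hence

$$\|u\|_2^2\le(1+o(1))\frac{f^2|H|M}{2r}+2(fM)^4.$$

Hypercontractivity gives $\|u\|_3\le\sum_{j\ge1}(CfM)^j\le C'fM$. Moreover, $L(fM)^3=o(M\log K)$.

Take $\beta=\delta/4$. For $u\ge-1$,

$$(1+u)^{1+\beta}\le1+(1+\beta)u+\tfrac12\beta(1+\beta)u^2+C|u|^3.$$

Taking expectations and multiplying over loci, we obtain from (9)

$$\log\mathbb E_Q\mathcal L_{\sigma,H}^{1+\beta}\le\big(\beta(1+\beta)(1-\delta)+o(1)\big)|H|\log K.$$

Now $(1+\beta)(1-\delta)\le1-3\delta/4$. By Markov's inequality, under the law of the data given $\sigma$, the constraint for $H$ fails with probability at most $K^{-(\beta\delta/4-o(1))|H|}$. There are at most $2^M$ sets $H$, each of size above $\alpha M$. Thus $\mathbb E_Q(\mathcal L_q-\widetilde{\mathcal L}_q)$ is negligible.

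*Step 3: two copies.* Let $\sigma'$ be an independent copy of $\sigma$. Put $H=T\cap T'$ and $h=|H|$, so that

$$\mathbb E\binom hj\le\frac{b^j}{j!}.\tag{12}$$

We have $\|\widetilde{\mathcal L}_q\|_2^2=\mathbb E\,\mathcal I$, where

$$\mathcal I=\mathbb E_Q\big[\mathcal L_{\sigma,T}\mathcal L_{\sigma',T'}\mathbf 1_{\mathcal E_\sigma}\mathbf 1_{\mathcal E_{\sigma'}}\big].$$

Dropping the indicators and using (11) gives $\mathcal I\le(1+z)^L$, with

$$z=\frac1{r^2}\sum_{\chi,\chi'}\ \sum_{\substack{\emptyset\ne V\subseteq H\\|V|\text{ even}}}f^{|V|}\chi_\sigma(V)\chi'_{\sigma'}(V).$$

Given the supports, the products $\chi_\sigma(V)\chi'_{\sigma'}(V)$ are centered and orthonormal. Therefore $\mathbb Ez=0$ and

$$\binom L2\mathbb Ez^2=\binom L2\frac1{r^2}\sum_{j\ge1}f^{4j}\,\mathbb E\binom h{2j}=\|\Phi\|_2^2+O\big((\lambda b)^4\big).\tag{13}$$

Here the term $j=1$ equals $\|\Phi\|_2^2$ exactly, and the others are bounded by (12).

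We also have $|z|\le\cosh(fh)-1\le f^2h^2$. Conditionally on the supports,

$$\|z\|_t\le2tf^2h\qquad(t\ge2).\tag{14}$$

For $t>h$, this follows from the uniform bound. For $t\le h$, apply hypercontractivity, for each pair $\chi,\chi'$, to the independent signs $\chi(\sigma_i)\chi'(\sigma'_i)$. This bounds the norm by $\sum_{j\ge1}(tf^2h)^j$, and $tf^2h\le(fM)^2\le1/2$.

*Step 4: small intersections.* Let $h_0=1/(20\lambda)$, which tends to infinity. We have

$$(1+z)^L\le1+Lz+\binom L2z^2+\sum_{t\ge3}\frac{|Lz|^t}{t!}.$$

For $h\le h_0$, (14) bounds the conditional mean of the last sum by $\sum_{t\ge3}(2e\lambda h)^t\le C(\lambda h)^3$. That sum vanishes if $h<2$, and (12) gives $\mathbb E[h^3;h\ge2]\le C(b^2+b^3)$.

The quadratic $1+Lz+\binom L2z^2$ is nonnegative for all real $z$. Its expectation on $\{h\le h_0\}$ is thus at most its full expectation. By (10) and (13),

$$\mathbb E[\mathcal I;h\le h_0]\le1+\|\Phi\|_2^2+C\lambda(\lambda b)^2+C(\lambda b)^3=1+\|\Phi\|_2^2+o(K^{-2}).$$

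*Step 5: large intersections.* We claim that $\mathcal I\le K^{(1-\delta/2)h}$. If $h\le\alpha M$, then $\mathcal I\le e^{\lambda h^2}\le K^{h/4}$. If $h>\alpha M$, keep only the constraint of $\mathcal E_\sigma$ that concerns $H$, and integrate out the rows outside $H$. This gives

$$\mathcal I\le K^{(1-\delta/2)h}\,\mathbb E_Q\mathcal L_{\sigma',H}=K^{(1-\delta/2)h}.$$

For $j>h_0$, (10) and (12) give $\mathbb P(h\ge j)\le(eb/j)^j\le(C\log K/K)^j$. Since $h_0\to\infty$,

$$\mathbb E[\mathcal I;h>h_0]\le\sum_{j>h_0}\big(CK^{-\delta/2}\log K\big)^j=o(K^{-2}).$$

*Step 6: conclusion.* Steps 4 and 5 show that $\|\widetilde{\mathcal L}_q\|_2^2\le1+\|\Phi\|_2^2+o(K^{-2})$. Steps 1 and 2 show that $\langle\widetilde{\mathcal L}_q,1+\Phi\rangle=1+\|\Phi\|_2^2$ up to a negligible error. Expanding $\|\widetilde{\mathcal L}_q-1-\Phi\|_2^2$ completes the proof. ∎

### S3. Proofs of Theorem 2 and the Corollary

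**Theorem 2.** The first prior has $J$ units of order $q_0$, and the second has $J$ units of order two, with strengths (9). We pass from one to the other by changing the order of one unit at a time.

At each step, condition on the supports and genotypes of the other $J-1$ units. The remaining $N=n-(J-1)M\ge\delta n$ rows then have density $\mathcal L_{q_0}$ or $\mathcal L_2$. By the Lemma,

$$\|\mathcal L_{q_0}-\mathcal L_2\|_1=o(1/K).$$

Summing over the $J\le K$ steps shows that the total variation distance tends to zero. We now condition both priors on all units being balanced, which changes them negligibly.

The prior of order $q$ has $qJ+1$ populations, each of size at least $\log n$. Since $\sqrt f=o(n^{-1/4})$, its models satisfy (A). Balance gives $n^{-1}\sum_i\mu_{i\ell}=o(\sqrt f)$ uniformly in $\ell$, so that

$$F=(1+o(1))\frac{JM}{n}f_q=(1+o(1))(1-\delta)\sqrt{\frac{q-1}{q_0}}\;\tau_K.$$

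Choosing $\delta$ small and $q_0$ large in terms of $\varepsilon$ gives both numbered statements. ∎

**Corollary.** On $\mathcal U_K$ we have $\tau(U)\le(1+o(1))\tau_K$. Theorem 1(b) gives the stated bound for $F^{\max}$, and also

$$0\le\max_{U\in\mathcal U_K}\widehat F(U)-\widehat F(U^*)\le(1+\varepsilon+o(1))\tau_K+R.$$

Since $\mathbb ER=o(\tau_K)$ and $\varepsilon$ is arbitrary, this proves the upper bound in (1).

Under the priors of Theorem 2, (4) gives $\mathbb E|\widehat F(U^*)-F|=o(\tau_K)$. Couple the two data sets so that they agree with probability $1-o(1)$. By the triangle inequality, the two mean errors of any estimator sum to at least $(1-2\varepsilon-o(1))\tau_K$. This proves the lower bound in (1).

For an estimator as in the last statement, the same sum is at most $c(1+\sqrt\varepsilon)\tau_K$. Letting $\varepsilon\to0$ gives $c\ge1$. ∎

### S4. Proof of Theorem 3

The upper bound is Theorem 1(a) with $F=0$ and $\omega=1$. Under $Q$ we have $s=0$ and $w\,e^TAe=y^TAy$. By (3), (4) and (6), it remains to show that

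$$Z=\max_{U\in\mathcal U_K}\sum_\ell y_\ell^TA_Uy_\ell\ge(1-o_P(1))\,nL\tau_K.$$

The standardized genotypes satisfy $y_i^2=1+\gamma y_i$, with $\gamma=(1-2p)/\sqrt{p(1-p)}$. Hence

$$y^TA_Uy=\sum_a\frac{\big(\sum_{i\in a}y_i-\gamma/2\big)^2-n_a-\gamma^2/4}{n_a-1}.$$

For a large constant $C_0$, the function $\Psi=(C_0KL+Z)^{1/2}$ therefore agrees on the data with a maximum of Euclidean norms of $\sqrt2$-Lipschitz affine maps. By the convex Poincaré inequality, its variance is at most $C$ under every product law, including when some rows are held fixed.

Start from $J$ units of order $q_0$ and remove them one at a time. At each step, condition on the supports and genotypes of the other remaining units. By the Lemma and the Cauchy–Schwarz inequality, the change in the mean of $\Psi$ is

$$\big|\mathbb E_Q[\mathcal L_{q_0}(\Psi-\mathbb E_Q\Psi)]\big|\le C\|\widetilde{\mathcal L}_{q_0}-1\|_2+\text{negligible}=O(\log K/K).$$

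The total change is $O(\log K)$.

In any model with $J$ balanced units, taking $U=U^*$ gives $\mathbb EZ\ge\sum_{i,\ell}\mu_{i\ell}^2=JMLf_{q_0}$. The variance bound then gives $(\mathbb E\Psi)^2\ge C_0KL+JMLf_{q_0}-C$. Unbalanced units contribute negligibly. Consequently, under $Q$,

$$\Psi\ge(C_0KL+JMLf_{q_0})^{1/2}-O_P(\log K).$$

Squaring yields

$$Z\ge JMLf_{q_0}-O_P\big(\log K\sqrt{KL+nL\tau_K}\big).$$

The error is $o_P(nL\tau_K)$, because $nL\tau_K=2\sqrt{nLK\log K}$. The main term is $(1+o(1))(1-\delta)\sqrt{1-1/q_0}\;nL\tau_K$. Since $\delta$ and $q_0$ are arbitrary, the result follows. ∎

### S5. Proof of Theorem 4

**Part (a).** The matrix $A_{U^*}$ is feasible, so $F_K^{\rm sp}\ge\widehat F(U^*)$. By (4), it suffices to bound the sum in (3) uniformly over feasible $A$.

Let $S$ and $E$ have columns $s_\ell$ and $W_\ell e_\ell$. Let $\Pi$ project on the row space of $S$, which has dimension at most $K$. For large $n$ we have $W\ge2$, so that $Wd\ge\|g\|^2$. Thus

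$$\sum_\ell W(-2g^Te-d)\le-2\langle(I-A)S,E\Pi\rangle-\|(I-A)S\|_F^2\le\|E\Pi\|_F^2.$$

Independence of the columns and (2) give $\mathbb E\|E\Pi\|_F^2\le C(L/n+nK)$.

Let $O$ be the matrix $\sum_\ell Wee^T$ with its diagonal set to zero. Then $\sum_\ell We^TAe\le2K\|O\|$. For a unit vector $a$, the quantity $a^TOa$ is a sum of $L$ independent variables with bounded sub-exponential norms and means $O(1/n)$. Bernstein's inequality over a $1/4$-net of size at most $9^n$ gives

$$\mathbb E\|O\|\le C(L/n+\sqrt{nL}+n)\le C'\sqrt{nL}.$$

Dividing both bounds by $nL$ proves (a).

**Part (b).** Let $D\le n/(K^2\log n)$ be the degree of $G$, and let $\rho$ be its worst-case root mean squared error. We may assume that $\rho\le K\Delta$.

*Matching moments.* Set $m=\lceil2\log_2K\rceil$. By the Markov brothers' inequality, a polynomial of degree at most $m$ with derivative 1 at zero has supremum norm at least $1/(8m^2)$ on $[0,1/4]$. By duality, there is a signed measure on this interval, of total variation 1, that annihilates $1,\theta^2,\dots,\theta^m$ and integrates $\theta$ to at least $1/(8m^2)$. Doubling its positive and negative parts gives probability measures $\nu,\nu'$. They have equal moments of orders $2,\dots,m$, and their means differ by at least $1/(4m^2)$.

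*The priors.* Take $p_\ell=1/2$ and set

$$J=\lfloor(K-1)/2\rfloor,\qquad M=\lfloor3n/(4J)\rfloor,\qquad N=n-(J-1)M,\qquad b=M^2/N.$$

Then $D\le n/K^2\le b\le Cn/K^2$. Use $J$ units of order two with independent strengths $f=\theta/\sqrt{Lb}\le K\Delta$, where $\theta$ is drawn from $\nu$ or from $\nu'$.

At each locus, $w\|s\|^2/n$ differs from $n^{-1}\sum_i\mu_i^2$ by at most $(n^{-1}\sum_i\mu_i)^2$, whose mean is at most $K\Delta/n$. Therefore

$$|\mathbb E_\nu F-\mathbb E_{\nu'}F|\ge cK\Delta/m^2.\tag{15}$$

*The size of $G$.* Consider any model built from at most $J$ such units. It has $F\le K\Delta$, and it belongs to $\mathcal M_K$ unless some label count is below $M/4$. This exception has probability at most $2Je^{-M/8}$.

The panmictic model gives $\|G\|_{L^2(Q)}\le\rho$. Counting monomials, we obtain

$$\|G\|_\infty\le(nL+1)^{D/2}\rho\le e^{3n/K^2}\rho.$$

Since $M\ge n/K\ge\sqrt n$, the exception contributes negligibly to $\mathbb EG$ and $\mathbb EG^2$. By (4), every prior built from these units thus satisfies

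$$\mathbb EG^2\le C(K\Delta)^2,\qquad|\mathbb EG-\mathbb EF|\le\rho+o(K\Delta/m^2).\tag{16}$$

*One exchange.* Expand in monomials the density of one unit with parameter $\theta$ hidden among $N$ rows. Only monomials that meet every row and every column an even number of times appear. The density is therefore $\sum_j\theta^j\Lambda_j$, where $\Lambda_j$ is homogeneous of degree $2j$ and $\Lambda_1=0$.

On $h$ given rows, the number of such monomials of degree $2j$ is at most

$$\frac{((2j-1)!!)^2}{(2j)!}(hL)^j\le(hL)^j,$$

as one sees by pairing the row indices and the column indices separately. The coefficient of such a monomial in $\Lambda_j$ is $(Lb)^{-j/2}$ times the probability that the unit contains its rows. Taking for $h$ the size of the intersection of two independent supports, we obtain

$$\|\Lambda_j\|_2^2\le\mathbb E(h/b)^j.$$

By (12), the moments of $h$ are at most those of a Poisson variable of mean $b$, so $\mathbb Eh^j\le(b+j)^j$. Hence $\|\Lambda_j\|_2^2\le2^j$ for $j\le D$. The densities obtained from $\nu$ and $\nu'$ then have projections on polynomials of degree at most $D$ that differ in $L^2(Q)$ by at most

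$$\sum_{j>m}4^{-j}2^{j/2}\le K^{-2}.$$

*All exchanges.* Replace $\nu$ by $\nu'$ one unit at a time. Given the supports and genotypes of the other units, $G$ has degree at most $D$ in the remaining rows. Apply the Cauchy–Schwarz inequality, using (16) for the prior in which the exchanged unit is absent. Each step changes $\mathbb EG$ by at most $C\Delta/K$, so

$$|\mathbb E_\nu G-\mathbb E_{\nu'}G|\le C\Delta=o(K\Delta/m^2).$$

Comparison with (15) and (16) gives $\rho\ge c'K\Delta/m^2$, which proves (b). ∎
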